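\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\MF}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rmin}{\underline{\rho}_n}

\title{\bf Recovering the physical parameters of an imperfect computer code via validity domain estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a computer code is calibrated with a Gaussian process discrepancy, the physical parameter is confounded with the discrepancy and its posterior does not concentrate. We prove that local validation can remove this confounding. We consider a mixture of a pure-code model and a discrepancy-corrected model in which the observations allocated to the pure code fill an unknown region. The posterior then converges to the parameter for which the code has the highest order of contact $\beta$ with reality. For a code that is a sufficiently accurate approximation in some limiting regime, this is generically the physical parameter. The code need not be exact on any open set, and the location of the regime need not be known. Convergence holds when the Mat\'ern smoothness $\nu$ of the discrepancy prior is below $\beta$, and fails when $\nu>\beta$. For linear codes, a data-driven choice of $\nu$ attains, up to a logarithm, the minimax rate of an oracle who knows the location and order of the contact. When the code is exact on a region, that region is recovered. By contrast, allocation through a fixed threshold drives the posterior towards parameters for which the code is wrong everywhere. In the ball-drop experiment, gravity is learned from a drag-free code without knowledge of the drag law.
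\end{abstract}

\section{Introduction}\label{sec:intro}
The parameters of a computer code often have a physical meaning, and field data are collected in order to learn them. Because the code is an idealization, \citet{KOH} add to it a discrepancy function with a Gaussian process prior. The data then inform only the sum of code and discrepancy, and the parameter remains uncertain however many observations are made \citep{BOH,TW16}. Much of the later theory changes the target to the parameter that minimizes an $L_2$ distance between code and reality \citep{TW15,Plumlee,GuWang}. This target can be estimated accurately, but it is in general not the physical value. Methods aimed at the physical value ask the user for information on the discrepancy. \citet{BOH} constrain it and its derivative at given inputs, \citet{Jaiswal} use a kernel that vanishes at a given input, and the decomposition models discussed by \citet{LiXiong} prescribe its averages over given subsets.

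A related question is whether, and where, the discrepancy is needed at all. \citet{Damblin} compare the models with and without discrepancy through a Bayes factor. \citet{LZT} test the code on subdomains fixed in advance, with the $L_2$ parameter as reference. \citet{Wang} fits the physical model on a detected regime free of discrepancy and selects a correction from a library elsewhere, while \citet{KL} combine several codes with input-dependent weights. Following \citet{KMRR} and \citet{Kamary19}, \citet{SBKK} let each observation come either from the pure code or from the corrected code. They localize the discrepancy by forcing the first choice wherever it is below a threshold. In their ball-drop experiments the localization is sharp when the gravitational acceleration is fixed at its true value, and it deteriorates when this parameter is estimated. Each of the two questions thus seems to require the answer to the other.

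In this paper, we show that the two can be answered together. We keep the observation model of \citet{SBKK} and change the allocation prior, so that the observations assigned to the pure code are those lying in an unknown region. The marginal likelihood rewards such a region through the Occam factor \citep{MacKay} of the Gaussian process that is switched off there. We prove that this reward is proportional, up to constants, to the number of observations in the region, whatever its shape (Theorem~\ref{thm:evidence}). The posterior therefore looks for a parameter that keeps the code within a shrinking tolerance of reality over as large a region as possible. If the code is exact on a region, it finds both the region and the parameter (Theorem~\ref{thm:domain}).

Our main results concern the more realistic case of a code that is exact on no open set. Many codes are obtained by neglecting an effect that vanishes in a limiting regime, such as drag at low speed. At the physical parameter, code and reality then agree to some order $\beta$ at one input. We prove that the posterior finds the contact of highest order if the Mat\'ern smoothness satisfies $\nu<\beta$, and that it does not concentrate if $\nu>\beta$ (Theorem~\ref{thm:contact}). With $\nu$ chosen from the data, it contracts at a rate which, for linear codes, is minimax up to a logarithm (Theorem~\ref{thm:rate}). The upper bounds allow nonlinear codes, any input dimension, and unknown noise variance and hyperparameters. The underlying identification principle has relatives in the plurality rule for invalid instruments \citep{Guo} and in identification at infinity \citep{AS}. We are not aware of an earlier consistency theorem for the physical parameter that needs neither a region where the code is exact nor knowledge of where it is accurate.

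The paper is organized as follows. Section~\ref{sec:model} describes the model and the notion of contact. Section~\ref{sec:results} states the results, including the inconsistency of threshold-based allocation. Section~\ref{sec:ball} applies them to the ball-drop experiment, and Section~\ref{sec:conc} concludes. The proofs of the general results are in the appendix.

\section{Statistical modeling framework}\label{sec:model}
\noindent{\bf\large Models in competition.} At fixed inputs $x_1,\dots,x_n\in\X=[0,1]^p$ we observe $Y=(y_1,\dots,y_n)^\top$, where
\begin{equation}\label{eq:truth}
y_i=r(x_i)+\epsilon_i,\qquad \epsilon_i\ \text{i.i.d.}\ \mathcal N(0,\lambda_*^2),\quad \lambda_*>0 .
\end{equation}
All probability statements about the data refer to \eqref{eq:truth}. The code is $f_\theta(x)=f(x,\theta)$ with $\theta\in\Theta\subset\R^d$, and $u_\theta=r-f_\theta$ denotes its error. It is called linear if $f_\theta(x)=g(x)\theta$. The fitted model is
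\begin{equation}\label{eq:model}
y_i\mid\theta,\lambda,\delta,\zeta\ \sim\ \mathcal N\big(f_\theta(x_i)+\zeta_i\,\delta(x_i),\lambda^2\big)\quad\text{independently},\qquad \zeta_i\in\{0,1\}.
\end{equation}
The choice $\zeta\equiv0$ gives the pure-code model $\MF_0$, and $\zeta\equiv1$ gives the Kennedy--O'Hagan model $\MF_1$.

\medskip
\noindent{\bf\large Mixture of $\MF_0$ and $\MF_1$ over a region.} We set $\zeta_i=\mathbf 1\{x_i\notin V\}$, where the \emph{validity domain} $V\subset\X$ is unknown. Write
\[
N(V)=\#\{i:x_i\in V\},\qquad \|u\|_V^2=\sum_{x_i\in V}u(x_i)^2,\qquad B(x,\rho)=\{z\in\X:|z-x|\le\rho\},
\]
where balls are always centred in $\X$. The proportion $N(V)/n$ plays the role of the mixture weight of $\MF_0$.

\medskip
\noindent{\bf\large Prior modeling.} As in \citet{SBKK}, $\pi(\theta,\lambda^2)\propto(\lambda^2)^{-d/2-1}$, here restricted to $\theta\in\Theta$, and $\delta\sim\mathcal{GP}(0,\lambda^2K_\eta)$. The kernel $K_\eta$ is $1/k$ times the Mat\'ern correlation with smoothness $\nu>0$ and length $\gamma$. Its spectral density is
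\begin{equation}\label{eq:spectral}
c_{\nu,p}\,k^{-1}\gamma^p(1+\gamma^2|\omega|^2)^{-\nu-p/2}.
\end{equation}
For $p=1$ and $\nu=1/2$ this is the exponential kernel of their experiments. The pair $\eta=(k,\gamma)$ has an arbitrary proper prior on a compact rectangle $\mathcal E\subset(0,\infty)^2$. Independently, $V$ has a prior on a finite family $\mathcal V_n$. Our main example is the \emph{ball prior}: with probability $1/2$, $V=\emptyset$, and otherwise $V=B(x_I,|x_J-x_I|)$ with $I,J$ independent and uniform on $\{1,\dots,n\}$. This prior contains no information on where the code is accurate.

The following assumptions are in force throughout, for all large $n$.
\begin{itemize}
\item[(A1)] $C_0^{-1}n\rho^p\le N(B(x,\rho))\le C_0n\rho^p$ for all $x\in\X$ and $\rmin\le\rho\le\sqrt p$, where $\rmin=(\log^2n/n)^{1/p}$.
\item[(A2)] $\Theta$ is compact and convex with nonempty interior, and $f$ is $C^\infty$ on a neighbourhood of $\X\times\Theta$.
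\item[(A3)] $r$ extends to $\R^p$ with Sobolev norm $\|r\|_{H^{\nu+p/2}}\le L$.
\item[(A4)] Every member of $\mathcal V_n$ has prior mass at least $n^{-A_0}$, for a constant $A_0$.
\end{itemize}
Regular grids satisfy (A1). So do, with probability tending to one, independent draws from a density bounded away from zero and infinity. The ball prior satisfies (A4).

\medskip
\noindent{\bf\large Identifiability.} Let $\beta\ge1$ be an integer. The code has a \emph{contact of order $\beta$} with reality at $(\theta,x)\in\Theta\times\X$ if $\partial^au_\theta(x)=0$ for all multi-indices with $|a|<\beta$. Derivatives are taken in the input. Define
\[
\Delta_\beta(\theta,x)=\max_{|a|<\beta}|\partial^au_\theta(x)|^{1/(\beta-|a|)},\qquad
\Theta_\beta=\Big\{\theta\in\Theta:\min_{x\in\X}\Delta_\beta(\theta,x)=0\Big\}.
\]
The sets $\Theta_\beta$ are compact and decrease with $\beta$. If the effects neglected by the code are $O(|x-x^*|^\beta)$ near some input $x^*$, then the physical parameter $\theta^*$ lies in $\Theta_\beta$. Another parameter could lie there by accident. This requires $\binom{p+\beta-1}{p}$ equations to hold in the $d+p$ unknowns $(\theta,x)$, and so it is exceptional for large $\beta$. The next statement makes this precise in the manner of \citet{HSY}.

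\begin{proposition}\label{prop:generic}
Let $r\in C^\beta$ have a contact of order $\beta$ at $(\theta^*,x^*)$. Suppose that the map $\theta\mapsto(\partial^af_\theta(x^*))_{|a|<\beta}$ is injective and that $\binom{p+\beta-1}{p}>d+p$. Let $\mathcal P$ be the space of polynomials of degree less than $2\beta$ that are $O(|x-x^*|^\beta)$ at $x^*$. For Lebesgue-almost every $P\in\mathcal P$, the reality $r+P$ has $\Theta_\beta=\{\theta^*\}$.
\end{proposition}

\noindent{\bf\large Parameter posterior distributions.} Let $K_V$ be the $n\times n$ matrix with entries $\zeta_i\zeta_jK_\eta(x_i,x_j)$, and let $M_V=(I+K_V)^{-1}$. We identify a function with the vector of its values on the design. After $\delta$ and $\lambda^2$ are integrated out, the posterior $\Pi(\cdot\mid Y)$ of $(\theta,V,\eta)$ has density proportional to
\begin{equation}\label{eq:marginal}
m(\theta,V,\eta)=(\det M_V)^{1/2}\,Q^{-(n+d)/2},\qquad Q=(Y-f_\theta)^\top M_V(Y-f_\theta),
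\end{equation}
with respect to the prior. Under the ball prior, $V$ takes at most $n^2+1$ values, so its conditional distribution can be obtained by enumeration.

\section{Large-sample behaviour of the posterior}\label{sec:results}
The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Put
\[
\tau_n=n^{-\nu/(2\nu+p)} .
\]

\subsection{Evidence for a validity domain}
We compare \eqref{eq:marginal} with a quantity that does not involve $(\theta,V)$. Let $Q_0=\epsilon^\top M_\emptyset\epsilon$ and
\[
R(\theta,V,\eta)=\frac{m(\theta,V,\eta)}{(\det M_\emptyset)^{1/2}Q_0^{-(n+d)/2}} .
\]
Given $\eta$, the posterior of $(\theta,V)$ is proportional to $R$ times the prior. With $\psi(t)=\log(1+t)-t/(1+t)$, define the \emph{Occam gain}
\[
G(V)=\tfrac12\{\tr\psi(K_\emptyset)-\tr\psi(K_V)\}.
\]
It is the saving in log-determinant obtained by switching off $\delta$ on $V$, less the fit to the noise that is lost by doing so.

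\begin{theorem}\label{thm:evidence}
For large $n$, every $\eta\in\mathcal E$ and every $V\subset\X$,
\begin{equation}\label{eq:gain}
c\,\tau_n^2N(V)\le G(V)\le C\tau_n^2N(V).
\end{equation}
Fix $\xi\in(0,1)$. For large $n$, with probability at least $1-1/n$, all $\theta\in\Theta$, $\eta\in\mathcal E$ and $V\in\mathcal V_n$ satisfy
\begin{equation}\label{eq:evidence}
\begin{aligned}
\log R(\theta,V,\eta)&\ge(1-\xi)G(V)-C\|u_\theta\|_V^2-C_\xi\log n,\\
\log R(\theta,V,\eta)&\le(1+\xi)G(V)-c\|u_\theta\|_V^2+C_\xi\log n .
\end{aligned}
\end{equation}
These statements are uniform over all $r$ satisfying (A3) and over $\nu$ in a compact subset of $(0,\infty)$.
\end{theorem}

A region is thus favoured when the root mean square error of the code on it is below a multiple of $\tau_n$. The marginal likelihood supplies its own threshold, and this threshold tends to zero.

\subsection{Codes that are exact on a region}
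\begin{theorem}\label{thm:domain}
Let $V^*\subset\X$ and all members of $\mathcal V_n$ be unions of a bounded number of convex sets. Suppose that
\begin{itemize}
\item[I.] $r=f_{\theta^*}$ on $V^*$ for some $\theta^*\in\Theta$;
\item[II.] for every $\theta\in\Theta$, $r\ne f_\theta$ almost everywhere on $\X\setminus V^*$;
\item[III.] there are $V_n\in\mathcal V_n$ with $V_n\subset V^*$ and $N(V^*\setminus V_n)=o(n)$.
\end{itemize}
Then for each $\xi>0$ there is $c>0$ such that, with probability tending to one,
\[
\Pi\big(N(V\triangle V^*)>\xi n\mid Y\big)\le\exp\big(-c\,n^{p/(2\nu+p)}\big).
\]
If moreover every $f_\theta$ with $\theta\ne\theta^*$ differs from $f_{\theta^*}$ somewhere in the interior of $V^*$, the posterior of $\theta$ is consistent at $\theta^*$.
\end{theorem}

Global validation corresponds to $V^*=\X$ and $V^*=\emptyset$, for both of which the ball prior satisfies III. The weight $N(V)/n$ tends to $1$ in the first case and to $0$ in the second.

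\subsection{Codes that are exact only in a limit}
We now let the code be wrong almost everywhere. The weight of $\MF_0$ then tends to zero, but the vanishing fraction of observations allocated to it can still determine $\theta$. Near a contact of order $\beta$, the error of the code is of order at most $\tau_n$ on a ball of radius $\rho_n$, whose Occam gain is of order $E_n$, where
\begin{equation}\label{eq:En}
\rho_n=\tau_n^{1/\beta},\qquad E_n=n\tau_n^2\rho_n^p=n\rho_n^{2\beta+p}=n^{\frac{p(\beta-\nu)}{\beta(2\nu+p)}} .
\end{equation}

\begin{theorem}\label{thm:contact}
Use the ball prior, and let $r\in C^\beta$ for an integer $\beta\ge1$.
\begin{itemize}
\item[I.] If $\Theta_\beta\neq\emptyset$ and $\nu<\beta$, then for each $\xi>0$, with probability tending to one,
\[
\Pi\big(\dist(\theta,\Theta_\beta)>\xi\mid Y\big)\le e^{-cE_n}.
\]
\item[II.] If $\Theta_{\beta+1}=\emptyset$ and $\nu>\beta$, then $\Pi(V=\emptyset\mid Y)\to1$ in probability. Moreover the posterior density of $\theta$ satisfies $\sup_{\theta\in\Theta}1/\pi(\theta\mid Y)=O_P(1)$, so it does not concentrate anywhere.
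\end{itemize}
\end{theorem}

Suppose that the highest order of contact is $\beta$ and that only $\theta^*$ attains it. The posterior is then consistent at $\theta^*$ for every $\nu<\beta$ and inconsistent for every $\nu>\beta$. This settles all the usual half-integer values of $\nu$. Note that for any fixed nonempty ball the model \eqref{eq:model} is typically misspecified, while $\MF_1$ is correct and has prior mass $1/2$. When $\nu<\beta$ the posterior nevertheless abandons $\MF_1$ for a sequence of shrinking balls.

\subsection{Rates, adaptation and optimality}
For integers $0\le q<\beta$, let $\mathcal R(\beta,q,L)$ be the class of functions $r$ with $\|r\|_{C^\beta}+\|r\|_{H^{\beta+p/2}}\le L$ that have a contact of order $\beta$ at some $(\theta^*,x^*)$ such that, for all $(\theta,x)\in\Theta\times\X$,
\begin{align}
|x-x^*|&\le L\,\Delta_\beta(\theta,x),\label{eq:isolated}\\
|\theta-\theta^*|&\le L\max_{|a|\le q}|\partial^a(f_\theta-f_{\theta^*})(x^*)| .\label{eq:ident}
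\end{align}
The first condition says that the contact is isolated. The second says that $q$ derivatives of the code at $x^*$ determine the parameter. Together they make $(\theta^*,x^*)$ a function of $r$. Define
\[
\mathcal C(\rho)=\{(\theta,V):\emptyset\ne V\subset B(x^*,\rho),\ \Delta_\beta(\theta,x^*)\le\rho\}.
\]
On $\mathcal C(\rho)$ with $\rho\le1$ we have
\begin{equation}\label{eq:onC}
|\partial^a(f_\theta-f_{\theta^*})(x^*)|\le\rho^{\beta-|a|}\quad(|a|<\beta),\qquad |\theta-\theta^*|\le L\rho^{\beta-q}.
\end{equation}

The radius $\rho_n$ improves as $\nu$ increases, until consistency is lost beyond the unknown value $\beta$. This suggests a stopping rule in the spirit of \citet{Lepski}. Write $\Pi_\nu$ for the posterior with smoothness $\nu$, let $\nu_j=1/2+j/\log n$ for $0\le j\le n$, and set
\begin{equation}\label{eq:nuhat}
\hat\nu=\min\big\{\nu_j:\ \Pi_{\nu_j}(V=\emptyset\mid Y)\ge e^{-\log^2n}\big\},
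\end{equation}
with $\hat\nu=\nu_n$ if the set is empty. The rule uses none of $\beta$, $q$, $L$, $x^*$ or $\lambda_*$.

\begin{theorem}\label{thm:rate}
Use the ball prior. There is $C$ such that I and II hold in probability, uniformly over $r\in\mathcal R(\beta,q,L)$.
\begin{itemize}
\item[I.] For fixed $\nu<\beta$, $\Pi_\nu(\mathcal C(C\rho_n)\mid Y)\to1$.
\item[II.] With $\bar\rho_n=(\log^2n/n)^{1/(2\beta+p)}$, we have $\hat\nu\to\beta$ and $\Pi_{\hat\nu}(\mathcal C(C\bar\rho_n)\mid Y)\to1$. In particular, $\Pi_{\hat\nu}$ contracts at $\theta^*$ at the rate
\[
(\log^2n/n)^{(\beta-q)/(2\beta+p)} .
\]
\item[III.] Let the code be linear, and take $r\in\mathcal R(\beta,q,L)$ with $\theta^*$ interior to $\Theta$ and with \eqref{eq:isolated} valid for all $\theta\in\R^d$. Suppose that $q$ is minimal, in the sense that $\partial^ag(x^*)v=0$ for some unit vector $v$ and all $|a|<q$. For large $n$ there is $r_n\in\mathcal R(\beta,q,2L)$, with the same $x^*$, such that every estimator of the contact parameter has error at least $c\,n^{-(\beta-q)/(2\beta+p)}$ with probability at least $1/3$ under one of $r$ and $r_n$.
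\end{itemize}
\end{theorem}

The lower bound applies to estimators that know $x^*$, $\beta$ and $\lambda_*$. Not knowing where and to what order the code is accurate therefore costs at most a logarithmic factor.

\subsection{Threshold-based allocation}
\citet{SBKK} fix $s>0$ and draw the $\zeta_i$ independently given $(\delta,\alpha)$, with
\[
\mathbb P(\zeta_i=1\mid\delta,\alpha)=(1-\alpha)\mathbf 1\{|\delta(x_i)|>s\},\qquad\alpha\sim\mathrm{Beta}(a_0,a_0).
\]
Let $\Pi^s$ be the posterior under this allocation prior, the other priors being as in Section~\ref{sec:model}.

\begin{proposition}\label{prop:threshold}
Suppose that $u_\theta\not\equiv0$ on $\X$ for all $\theta\in\Theta$, and that $\min_\X|u_{\theta_1}|>s$ for some $\theta_1\in\Theta$. For every compact set $F\subset\{\theta\in\Theta:\min_\X|u_\theta|<s\}$ there is $c>0$ such that $\Pi^s(\theta\in F\mid Y)\le e^{-cn}$ with probability tending to one.
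\end{proposition}

Such a $\theta_1$ exists whenever the code has an intercept with a wide enough range. The thresholded model cannot represent an error of size strictly between $0$ and $s$, and it avoids such errors by moving the code at least $s$ away from reality at every input. Any parameter for which the code is correct somewhere is then excluded. The proposition concerns the exact posterior as $n\to\infty$. It is not a statement about the finite-sample output of the sampler of \citet{SBKK}, whose update of $\delta$ does not involve the threshold.

\section{Application to the ball-drop experiment}\label{sec:ball}
A ball is released from rest at height $h_0^*$ and observed at times $t\in[0,1]$. The code neglects air resistance: $f_\theta(t)=h_0-g_et^2/2$ with $\theta=(h_0,g_e)$. In reality the downward speed $w=-r'$ solves $w'=g_e^*-\Phi(w)$, $w(0)=0$, with $g_e^*>0$. The drag law $\Phi$ is unknown. We assume only that it is $C^\infty$ on $[0,\infty)$, that $\Phi'>0$ on $(0,\infty)$, and that it has a zero of some finite order $j\ge1$ at the origin. Viscous drag has $j=1$ and quadratic drag has $j=2$. Let $\theta^*=(h_0^*,g_e^*)$ be interior to $\Theta$.

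\begin{corollary}\label{cor:ball}
Under the ball prior with the exponential kernel, the posterior contracts at $h_0^*$ at the rate $n^{-1/4}$ and at $g_e^*$ at the rate $n^{-j/(4j+8)}$. With the smoothness \eqref{eq:nuhat}, it contracts at $g_e^*$ at the rate $(\log^2n/n)^{j/(2j+5)}$. For $\nu>j+2$ it does not concentrate.
\end{corollary}

\begin{proof}
The solution of an autonomous equation does not reach an equilibrium in finite time, so $w'>0$ on $[0,1]$ and $w(t)\asymp t$. Hence $u_{\theta^*}''=\Phi(w)\asymp t^j$ and $r'''=\Phi'(w)w'\asymp t^{j-1}$. As $u_{\theta^*}(0)=u_{\theta^*}'(0)=0$, there is a contact at $(\theta^*,0)$ of order $\beta=j+2$ and of no higher order. For every $\theta\in\R^2$ we have $tf_\theta''-f_\theta'=0$. With $\Delta=\Delta_\beta(\theta,t)$, this gives
\[
t\Delta^j+\Delta^{j+1}\ge tu_\theta''(t)-u_\theta'(t)=\int_0^tz\,r'''(z)\dd z\ge c\,t^{j+1}.
\]
Thus $\Delta\ge ct$, which is \eqref{eq:isolated}. Since $f_\theta(0)=h_0$ and $f_\theta''(0)=-g_e$, \eqref{eq:ident} holds with $q=2$. It follows that $r\in\mathcal R(j+2,2,L)$ for some $L$ and that $\Theta_{\beta+1}=\emptyset$. Apply Theorem~\ref{thm:rate}, \eqref{eq:onC} and Theorem~\ref{thm:contact}.II.
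\end{proof}

For quadratic drag the two rates for gravity are $n^{-1/8}$ and, up to a logarithm, $n^{-2/9}$. By Theorem~\ref{thm:rate}.III, the exponent $2/9$ cannot be improved over $\mathcal R(4,2,2L)$. By comparison, the posterior under $\MF_1$ does not concentrate. The $L_2$ parameter underestimates $g_e^*$ by a fixed amount, because $u_{\theta^*}$ is increasing and hence positively correlated with $t^2$. The thresholded posterior gives exponentially small mass to $\{|h_0-h_0^*|\le s/2\}$ as soon as $(h_0^*-2s,g_e^*)\in\Theta$.

The simple machine of \citet{BOH} can be treated in the same way. There $f_\theta(x)=\theta x$ and $r(x)=\theta^*x/(1+x/b)$ with $\theta^*,b>0$. For every $\theta$,
\[
u_\theta-xu_\theta'=\frac{\theta^*x^2}{b(1+x/b)^2}\ge cx^2,
\]
so $r\in\mathcal R(2,1,L)$ with $x^*=0$, provided the design reaches the origin. The efficiency $\theta^*$ is then learned at the rate $(\log^2n/n)^{1/5}$, although the prior is not told that the discrepancy and its derivative vanish there.

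\section{Conclusion}\label{sec:conc}
Estimating where a code is valid can remove the confounding between its parameters and its discrepancy. With a spatially coherent allocation, the Occam factor of a rough Gaussian process selects the contact of highest order between code and reality, at a nearly optimal rate when the smoothness is chosen from the data.

The limit is the physical parameter only if the design reaches a regime where the neglected effects vanish, and if no accidental contact has the same or a higher order. Proposition~\ref{prop:generic} and Section~\ref{sec:ball} address the second requirement, but the first is a matter of experimental design. Our results are asymptotic, and the rates are slow by the nature of the problem. We make no claim about small samples or about the coverage of credible sets. The critical case $\nu=\beta$ and realities rougher than (A3), such as those with jumps, are not treated.

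\begin{thebibliography}{99}
\bibitem[Andrews and Schafgans(1998)]{AS} Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. \emph{Rev. Econ. Stud.} 65, 497--517.
\bibitem[Brynjarsd\'ottir and O'Hagan(2014)]{BOH} Brynjarsd\'ottir, J. and O'Hagan, A. (2014). Learning about physical parameters: the importance of model discrepancy. \emph{Inverse Problems} 30, 114007.
\bibitem[Damblin et~al.(2016)]{Damblin} Damblin, G., Keller, M., Barbillon, P., Pasanisi, A. and Parent, \'E. (2016). Bayesian model selection for the validation of computer codes. \emph{Qual. Reliab. Eng. Int.} 32, 2043--2054.
\bibitem[Gin\'e and Nickl(2016)]{GN} Gin\'e, E. and Nickl, R. (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.
\bibitem[Gu and Wang(2018)]{GuWang} Gu, M. and Wang, L. (2018). Scaled Gaussian stochastic process for computer model calibration and prediction. \emph{SIAM/ASA J. Uncertain. Quantif.} 6, 1555--1583.
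\bibitem[Guo et~al.(2018)]{Guo} Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B} 80, 793--815.
\bibitem[Hunt et~al.(1992)]{HSY} Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.} 27, 217--238.
\bibitem[Jaiswal et~al.(2025)]{Jaiswal} Jaiswal, S., Shen, C., Furnstahl, R. J., Heinz, U. and Pratola, M. T. (2025). Bayesian model-data comparison incorporating theoretical uncertainties. arXiv:2504.13144.
\bibitem[Kamary et~al.(2014)]{KMRR} Kamary, K., Mengersen, K., Robert, C. P. and Rousseau, J. (2014). Testing hypotheses via a mixture estimation model. arXiv:1412.2044.
\bibitem[Kamary et~al.(2019)]{Kamary19} Kamary, K., Keller, M., Barbillon, P., G\oe ury, C. and Parent, \'E. (2019). Computer code validation via mixture model estimation. arXiv:1903.03387.
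\bibitem[Karagiannis and Lin(2017)]{KL} Karagiannis, G. and Lin, G. (2017). On the Bayesian calibration of computer model mixtures through experimental data, and the design of predictive models. \emph{J. Comput. Phys.} 342, 139--160.
\bibitem[Kennedy and O'Hagan(2001)]{KOH} Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. \emph{J. R. Stat. Soc. B} 63, 425--464.
\bibitem[Lepskii(1990)]{Lepski} Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
\bibitem[Li et~al.(2026)]{LZT} Li, C., Zhang, X. and Tuo, R. (2026). Statistical validation of computer models: global and subdomain hypothesis testing. arXiv:2604.17144.
\bibitem[Li and Xiong(2026)]{LiXiong} Li, J. and Xiong, S. (2026). Bayesian calibration of computer experiments and extrapolation. arXiv:2611.29567.
\bibitem[MacKay(1992)]{MacKay} MacKay, D. J. C. (1992). Bayesian interpolation. \emph{Neural Comput.} 4, 415--447.
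\bibitem[Narcowich et~al.(2005)]{NWW} Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74, 743--763.
\bibitem[Plumlee(2017)]{Plumlee} Plumlee, M. (2017). Bayesian calibration of inexact computer models. \emph{J. Amer. Statist. Assoc.} 112, 1274--1285.
\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.
\bibitem[Schwartz(1965)]{Schwartz} Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
\bibitem[Soleimani et~al.(2026)]{SBKK} Soleimani, N., Barbillon, P., Kamary, K. and Keller, M. (2026). Computer code validation via mixture model estimation. arXiv:2609.27619.
\bibitem[Tuo and Wu(2015)]{TW15} Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. \emph{Ann. Statist.} 43, 2331--2352.
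\bibitem[Tuo and Wu(2016)]{TW16} Tuo, R. and Wu, C. F. J. (2016). A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties. \emph{SIAM/ASA J. Uncertain. Quantif.} 4, 767--795.
\bibitem[Wang(2026)]{Wang} Wang, Y. (2026). Where is my physics wrong? Localized and identifiable discovery of model discrepancy. arXiv:2606.23215.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}
Section~\ref{app:sampling} gives two sampling inequalities, and Section~\ref{app:gain} uses them to bound the Occam gain. Sections~\ref{app:evidence} and~\ref{app:domain} prove Theorems~\ref{thm:evidence} and~\ref{thm:domain}. Section~\ref{app:contact} proves the results on contact, and Section~\ref{app:threshold} treats threshold-based allocation.

Throughout, $n$ is large, and
\[
b_n=n^{-1/(2\nu+p)},\qquad\kappa=\frac p{2\nu+p},\qquad\text{so that}\quad\tau_n^2=b_n^{2\nu}=\frac1{nb_n^p}=n^{\kappa-1},\quad \frac{b_n}{\rmin}\to\infty .
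\]
Let $\HH$ be the reproducing kernel Hilbert space of $K_\eta$ on $\R^p$. By \eqref{eq:spectral}, its norm is equivalent to that of $H^{\nu+p/2}$, uniformly in $\eta\in\mathcal E$. After multiplying $f$ by a smooth cutoff equal to one near $\X$, (A2) and (A3) give
\begin{equation}\label{eq:Hnorm}
\|u_\theta\|_\HH\le C,\qquad\|u_\theta-u_{\theta'}\|_\HH\le C|\theta-\theta'|,
\end{equation}
and the same bounds in supremum norm. We fix a smooth function $\chi:\R^p\to[0,1]$ with $\chi(z)=1$ for $|z|\le1/2$ and $\chi(z)=0$ for $|z|\ge1$. All constants in Sections~\ref{app:sampling}--\ref{app:evidence} are uniform in $\eta$ and in $\nu$ over compact subsets of $(0,\infty)$, and depend on $r$ only through $L$.

\section{Sampling inequalities}\label{app:sampling}
Inequalities of the following type are standard in scattered data approximation \citep{NWW}. We prove the local versions that we need.

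\begin{lemma}\label{lem:poly}
For each integer $l$ there is $C$ such that, if $B=B(x,\rho)$ with $C\rmin\le\rho\le\sqrt p$ and $P$ is a polynomial of degree at most $l$, then
\[
\max_a\rho^{2|a|}|\partial^aP(x)|^2\le C\|P\|_B^2/N(B).
\]
\end{lemma}

\begin{proof}
Let $T=\max_a\rho^{|a|}|\partial^aP(x)|$. The set $B$ contains the cube $x+(\rho/\sqrt p)(\X-x)$. By rescaling and equivalence of norms on polynomials, $|\nabla P|\le CT/\rho$ on $B$, and $|P(z)|\ge2cT$ at some point $z$ of the concentric cube of half the side. Hence $|P|\ge cT$ on a ball $B(z,c'\rho)\subset B$. By (A1), this ball contains at least $c''N(B)$ design points.
\end{proof}

\begin{lemma}\label{lem:sampling}
For $e\in\HH$, $x\in\X$ and $C\rmin\le\rho\le1$,
\[
e(x)^2\le C\big\{\rho^{2\nu}\|e\|_\HH^2+(n\rho^p)^{-1}\|e\|_{B(x,\rho)}^2\big\}.
\]
\end{lemma}

\begin{proof}
Write $e=e_1+e_2$, where $e_1$ contains the frequencies $|\omega|\le1/\rho$. Fix an integer $l\ge\nu+1$. By the Cauchy--Schwarz inequality in the Fourier domain, for $|a|=l$,
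\begin{align*}
\|e_2\|_\infty^2&\le C\|e\|_\HH^2\int_{|\omega|>1/\rho}|\omega|^{-2\nu-p}\dd\omega\le C\rho^{2\nu}\|e\|_\HH^2,\\
\|\partial^ae_1\|_\infty^2&\le C\|e\|_\HH^2\int_{|\omega|\le1/\rho}|\omega|^{2l-2\nu-p}\dd\omega\le C\rho^{2\nu-2l}\|e\|_\HH^2 .
\end{align*}
So the Taylor polynomial $P$ of $e_1$ at $x$ of degree $l-1$ satisfies $|e-P|\le C\rho^\nu\|e\|_\HH$ on $B(x,\rho)$. Apply Lemma~\ref{lem:poly} to $P$, and use (A1).
\end{proof}

\section{The Occam gain}\label{app:gain}
\begin{lemma}\label{lem:gain}
Let $V\subset V'\subset\X$ and $D_V=M_V-M_\emptyset$. With the convention $\dist(x,\emptyset)=\infty$,
\begin{itemize}
\item[(a)] $G(V)\le C\tau_n^2N(V)$;
\item[(b)] $G(V')-G(V)\ge c\,\tau_n^2\,\#\{i:x_i\in V',\ \dist(x_i,V)>b_n\}$;
\item[(c)] $G(V')-G(V)\le C\,N(V'\setminus V)^\kappa$;
\item[(d)] $0\le\tr D_V\le C\tau_n^2N(V)$, $\ \|D_V\|_F^2\le C\tau_n^2N(V)$ and $\|D_V\|_{\rm op}\le1$.
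\end{itemize}
\end{lemma}

Since $G(\emptyset)=0$, (a) and (b) imply \eqref{eq:gain}.

\begin{proof}
Let $\phi_i=K_\eta(\cdot,x_i)\in\HH$. For weights $w\in[0,1]^n$, put $A_w=\sum_jw_j\,\phi_j\otimes\phi_j$ and
\begin{align*}
\ell_i(w)&=\langle\phi_i,(1+A_w)^{-1}\phi_i\rangle_\HH=\sup_{e\ne0}\frac{e(x_i)^2}{\|e\|_\HH^2+\sum_jw_je(x_j)^2},\\
v_i(w)&=\langle\phi_i,A_w(1+A_w)^{-2}\phi_i\rangle_\HH\le\ell_i(w).
\end{align*}
The function $\ell_i$ is decreasing in $w$. We first prove three bounds:
\begin{align}
\ell_i(w)&\ge c\,\tau_n^2&&\text{for all }w,\label{eq:l1}\\
\ell_i(w)&\le C(nt)^{\kappa-1}&&\text{if }w_j\ge t>0\text{ for all }j,\label{eq:l2}\\
v_i(w)&\ge c\,\tau_n^2&&\text{if }w_j\ge1/2\text{ for all }x_j\in B(x_i,b_n).\label{eq:l3}
\end{align}
For \eqref{eq:l1}, take $e=\chi((\cdot-x_i)/b_n)$ in the supremum. The denominator is at most $C(b_n^{-2\nu}+nb_n^p)=2C\tau_n^{-2}$. For \eqref{eq:l2} with $nt\ge1$, use Lemma~\ref{lem:sampling} with $\rho=(nt)^{-1/(2\nu+p)}\in[b_n,1]$. If $nt<1$, use $\ell_i\le K_\eta(x_i,x_i)\le C$. For \eqref{eq:l3}, let $e=(1+A_w)^{-1}\phi_i$. Then $v_i=\sum_jw_je(x_j)^2$ and $e(x_i)=\ell_i=\|e\|_\HH^2+v_i$. Lemma~\ref{lem:sampling} with $\rho=c_1b_n$ gives
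\[
\ell_i^2\le Cc_1^{2\nu}\tau_n^2\ell_i+Cc_1^{-p}\tau_n^2v_i .
\]
By \eqref{eq:l1}, the first term on the right is at most $\ell_i^2/2$ for a small constant $c_1$. Hence $v_i\ge c\ell_i^2/\tau_n^2\ge c\tau_n^2$.

The matrix $K_V$ has the same nonzero eigenvalues as $A_\zeta$. Let $U=V'\setminus V$, and let $w(t)$ equal $0$ on $V$, $t$ on $U$ and $1$ elsewhere. All operators act on the finite-dimensional span of the $\phi_j$, and $\psi'(z)=z/(1+z)^2$. Differentiating $\tr\psi(A_{w(t)})$ therefore gives
\begin{equation}\label{eq:path}
G(V')-G(V)=\frac12\int_0^1\sum_{x_i\in U}v_i(w(t))\dd t .
\end{equation}
For the pair $\emptyset\subset V$ all weights are at least $t$, so the integrand is at most $C\tau_n^2N(V)t^{\kappa-1}$ by \eqref{eq:l2}. This is integrable, which proves (a). Restricting \eqref{eq:path} to $t\ge1/2$ and using \eqref{eq:l3} proves (b).

For (c), we may assume $t_0=N(U)/n>0$. Let $\mathbf 1$ be the vector of ones and $\mathbf 1_U$ the indicator vector of $U$. Since $v_i(w(t))\le\ell_i(t\mathbf 1_U)$, the integral in \eqref{eq:path} is at most $\log\det(1+A_{\mathbf 1_U})$. By monotonicity and concavity of $\log\det$, this is at most
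\[
\log\det(1+A_{t_0\mathbf 1})+\sum_{x_i\in U}\ell_i(t_0\mathbf 1)=\int_0^{t_0}\sum_{i=1}^n\ell_i(t\mathbf 1)\dd t+\sum_{x_i\in U}\ell_i(t_0\mathbf 1)\le C(nt_0)^\kappa .
\]

For (d), both $M_V$ and $M_\emptyset$ lie between $0$ and $I$, so $\|D_V\|_{\rm op}\le1$. Also
\[
\tr D_V=\tr\{A_{\mathbf 1}(1+A_{\mathbf 1})^{-1}\}-\tr\{A_\zeta(1+A_\zeta)^{-1}\}\ge0 .
\]
Let $\Lambda=I-M_\emptyset$. Then $0\preceq\Lambda\preceq I$ and $\Lambda_{ii}=\ell_i(\mathbf 1)\le C\tau_n^2$. Let $S=\{i:x_i\notin V\}$. The entries of $D_V$ outside $S\times S$ equal those of $\Lambda$, so their squares sum to at most $2\sum_{i\notin S}(\Lambda^2)_{ii}\le2\sum_{i\notin S}\Lambda_{ii}$. The block $S\times S$ of $D_V$ is $-W$, where
\[
W=(M_\emptyset)_{SS}-\big(I+(K_\emptyset)_{SS}\big)^{-1}.
\]
The Schur complement formula gives $0\preceq W\preceq I$. Finally $\tr D_V=\sum_{i\notin S}\Lambda_{ii}-\tr W$. Thus both $\tr D_V$ and $\|W\|_F^2\le\tr W$ are at most $\sum_{i\notin S}\Lambda_{ii}\le C\tau_n^2N(V)$.
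\end{proof}

\section{Proof of Theorem~\ref{thm:evidence}}\label{app:evidence}
Keep the notation $S$, and write $\tilde M=(I+(K_\emptyset)_{SS})^{-1}$ and $\sigma_V^2=\tau_n^2N(V)$. For $u\in\HH$, the kernel ridge regression identity gives
\begin{equation}\label{eq:ridge}
|\tilde Mu_S|^2\le u_S^\top\tilde Mu_S=\min_{e\in\HH}\big\{\|u-e\|_{\X\setminus V}^2+\|e\|_\HH^2\big\}\le\|u\|_\HH^2 .
\end{equation}
The derivatives in $\eta$ of the logarithm of \eqref{eq:spectral} are bounded uniformly in $\omega$. Hence $-CK_V\preceq\partial_\eta K_V\preceq CK_V$ for each coordinate of $\eta$. Since $\partial_\eta M_V=-M_V(\partial_\eta K_V)M_V$, we get
\begin{equation}\label{eq:lip}
|(\partial_\eta M_V)z|\le C|M_V^{1/2}z|\le C|z|\qquad(z\in\R^n).
\end{equation}

With $u=u_\theta$ we have $Y-f_\theta=u+\epsilon$. Expanding $Q$ gives $Q=Q_0+\lambda_*^2\tr D_V+Z+X$, where
\begin{align*}
X&=\|u\|_V^2+2\sum_{x_i\in V}u(x_i)\epsilon_i,\\
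Z&=(\epsilon^\top D_V\epsilon-\lambda_*^2\tr D_V)+2u_S^\top\tilde M\epsilon_S+u_S^\top\tilde Mu_S .
\end{align*}
We claim that with probability at least $1-1/n$, for all $\theta\in\Theta$, $\eta\in\mathcal E$ and $V\in\mathcal V_n\cup\{\emptyset,\X\}$,
\begin{align}
|Q_0/(n\lambda_*^2)-1|&\le n^{-c},\label{eq:N1}\\
\big|X-\|u_\theta\|_V^2\big|&\le C\|u_\theta\|_V\sqrt{\log n}+1,\label{eq:N2}\\
|Z|&\le C(1+\sigma_V)\sqrt{\log n}+C\min(1,\sigma_V)\log n.\label{eq:N3}
\end{align}
The Hanson--Wright inequality \citep{RV} states that, for a symmetric matrix $D$ and $t>0$,
\[
|\epsilon^\top D\epsilon-\lambda_*^2\tr D|\le C\big(\|D\|_F\sqrt t+\|D\|_{\rm op}\,t\big)
\]
with probability at least $1-2e^{-t}$. Apply it to $M_\emptyset$, whose trace is $n-O(n\tau_n^2)$, and to $D_V$, using Lemma~\ref{lem:gain}(d). The two linear terms are centred Gaussian, with standard deviations at most $C\|u\|_V$ and, by \eqref{eq:Hnorm} and \eqref{eq:ridge}, at most $C$. For fixed $(\theta,V,\eta)$ this proves \eqref{eq:N1}--\eqref{eq:N3} outside an event whose probability is below any prescribed power of $1/n$. Take a union bound over the at most $n^{A_0}+2$ regions and over an $n^{-3}$-net of $\Theta\times\mathcal E$. On $\{|\epsilon|^2\le2n\lambda_*^2\}$, the quantities $Q_0$, $X$, $Z$, $\|u_\theta\|_V$ and $\|u_\theta\|_V^2$ are $Cn$-Lipschitz in $(\theta,\eta)$, by \eqref{eq:Hnorm} and \eqref{eq:lip}. The claim follows.

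We work on this event. Put $Q_1=Q_0+\lambda_*^2\tr D_V+Z$. Then $Q_1=n\lambda_*^2(1+O(n^{-c}))$, and
\[
\frac{n+d}2\log\frac{Q_1}{Q_0}=\big(1+O(n^{-c})\big)\Big(\frac{\tr D_V}2+\frac Z{2\lambda_*^2}\Big).
\]
By the definition of $G$, $\frac12\log(\det M_V/\det M_\emptyset)=G(V)+\frac12\tr D_V$. Therefore
\begin{equation}\label{eq:expansion}
\log R=G(V)-\frac{n+d}2\log\Big(1+\frac X{Q_1}\Big)+O\big(n^{-c}\sigma_V^2+|Z|\big).
\end{equation}
By \eqref{eq:N3} and \eqref{eq:gain}, the remainder is at most $\xi G(V)+C_\xi\log n$ in absolute value. By \eqref{eq:N2},
\[
\tfrac12\|u_\theta\|_V^2-C\log n\le X\le2\|u_\theta\|_V^2+C\log n\le Cn .
\]
Hence $X/Q_1\in[-1/2,C]$, an interval on which $\log(1+z)/z$ is bounded above and below by positive constants. This proves \eqref{eq:evidence}.\qed

\medskip
We record one consequence. Let $\bar R(\eta)$ be the integral of $R$ against the prior of $(\theta,V)$, with $\theta$ uniform on $\Theta$. Take $\theta_0\in\Theta$ and $V_0\in\mathcal V_n$. The set $\{|\theta-\theta_0|\le1/n,\ V=V_0\}$ has prior mass at least $cn^{-d-A_0}$, by convexity of $\Theta$. On it, $\|u_\theta\|_{V_0}^2\le2\|u_{\theta_0}\|_{V_0}^2+C$. So \eqref{eq:evidence} implies
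\begin{equation}\label{eq:denominator}
\log\bar R(\eta)\ge(1-\xi)G(V_0)-C\|u_{\theta_0}\|_{V_0}^2-C_\xi\log n .
\end{equation}
Given $\eta$, the posterior probability of a set of pairs $(\theta,V)$ is at most the supremum of $R/\bar R(\eta)$ over the set. All our bounds are uniform in $\eta$, so they remain valid after $\eta$ is integrated out.

\section{Proof of Theorem~\ref{thm:domain}}\label{app:domain}
For $U\subset\X$, let $U^+$ be its closed $\rmin$-neighbourhood in $\X$. Integrating $N(B(z,\rmin))$ over $z\in U^+$ and using (A1) gives
\begin{equation}\label{eq:count}
N(U)\le Cn\vol(U^+).
\end{equation}
For $\rho\le1$, the $\rho$-neighbourhood of the boundary of a convex subset of $\X$ has volume at most $C\rho$. So only $O(nb_n)=o(n)$ design points lie within $b_n$ of the boundary of any given $V\in\mathcal V_n$.

Work on the event of Theorem~\ref{thm:evidence}. By \eqref{eq:denominator} at $(\theta^*,V_n)$, for any fixed $\xi'\in(0,1)$,
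\begin{equation}\label{eq:den2}
\log\bar R(\eta)\ge(1-\xi')G(V_n)-C_{\xi'}\log n .
\end{equation}
Since $G\le Cn^\kappa$, \eqref{eq:evidence} shows that $\{\|u_\theta\|_V^2>C_1n^\kappa\}$ has posterior mass at most $\exp(-n^\kappa)$ for a large constant $C_1$. We restrict attention to its complement. There, for every $t>0$,
\[
N(V\setminus V^*)\le C_1n^\kappa/t^2+N\big(\{x\notin V^*:|u_\theta(x)|\le t\}\big).
\]
By \eqref{eq:count} and equicontinuity of the $u_\theta$, the last term is at most
\[
Cn\sup_{\theta\in\Theta}\vol\{x\in\X\setminus V^*:|u_\theta(x)|\le2t\}+o(n).
\]
The supremum tends to zero with $t$, by condition II and compactness of $\Theta$. Hence $N(V\setminus V^*)=o(n)$ uniformly, and $N(V\setminus V_n)=o(n)$ by III.

Suppose in addition that $N(V\triangle V^*)>\xi n$. Then $N(V_n\setminus V)\ge\xi n-o(n)$, so at least $\xi n/2$ design points of $V_n$ are farther than $b_n$ from $V$. Lemma~\ref{lem:gain}(b) and (c) give
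\[
G(V)\le G(V\cup V_n)-c\xi n^\kappa\le G(V_n)+o(n^\kappa)-c\xi n^\kappa .
\]
With \eqref{eq:evidence} and \eqref{eq:den2}, this yields $\log(R/\bar R)\le(C\xi'-c\xi+o(1))n^\kappa$. Taking $\xi'$ small proves the first assertion.

On the remaining set,
\[
\|f_\theta-f_{\theta^*}\|_{V^*}^2\le\|u_\theta\|_V^2+CN(V^*\setminus V)\le C\xi n+o(n).
\]
Fix $t>0$. Under the last hypothesis of the theorem, compactness shows that each $\theta$ with $|\theta-\theta^*|\ge t$ has $|f_\theta-f_{\theta^*}|\ge c_t$ on some ball of radius $c_t$ inside $V^*$, where $c_t>0$ does not depend on $\theta$. By (A1), the left side above is then at least $c_t'n$. For small $\xi$ this is impossible, which proves consistency.\qed

\section{Proofs of the results on contact}\label{app:contact}
\subsection{Localization of the posterior}\label{app:local}
Assume that $\nu\le\beta$ and that there is a contact of order $\beta$ at $(\theta^*,x^*)$. Then $\rho_n\ge b_n$. We work on the event of Theorem~\ref{thm:evidence} with $\xi=1/2$. Constants may now also depend on $\beta$ and on a bound for $\|r\|_{C^\beta}$.

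\emph{Step 1: the normalizing constant.} Let $c_1>0$ be small, and choose $x_i\in B(x^*,c_1\rho_n)$. Some ball $V_0\in\mathcal V_n$ centred at $x_i$ contains exactly the design points of $B(x_i,c_1\rho_n)$. At these points $|u_{\theta^*}|\le Cc_1^\beta\tau_n$, by Taylor's formula. By \eqref{eq:gain}, \eqref{eq:denominator} and (A1), there is $c_2>0$ with
\begin{equation}\label{eq:den3}
\log\bar R(\eta)\ge(c-Cc_1^{2\beta})\tau_n^2N(V_0)-C\log n\ge2c_2E_n-C\log n .
\end{equation}

\emph{Step 2: the posterior selects a large ball with small error.} Let
\[
\mathcal G=\big\{(\theta,V):N(V)\ge c_3n\rho_n^p,\ \ \|u_\theta\|_V^2\le C_3\tau_n^2N(V)\big\}.
\]
By Theorem~\ref{thm:evidence}, $\log R\le C\tau_n^2N(V)-c\|u_\theta\|_V^2+C\log n$. For small $c_3$ and large $C_3$ it follows that
\begin{equation}\label{eq:offG}
\log R\le c_2E_n+C\log n\ \text{ outside }\mathcal G,\qquad\Pi(\mathcal G^c\mid Y)\le\exp(-c_2E_n+C\log n).
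\end{equation}

\emph{Step 3: such a ball contains approximate contacts.} Let $(\theta,V)\in\mathcal G$ with $V=B(z,\rho)$. By (A1), $\rho\ge2c_4\rho_n$ for a constant $c_4>0$. Take a maximal family $z_1,\dots,z_m$ of points of $B(z,\rho/2)$ at mutual distances greater than $2c_4\rho_n$. Comparing volumes gives $m\ge c(\rho/\rho_n)^p$. The balls $B_l=B(z_l,c_4\rho_n)$ are disjoint and lie in $V$, so
\[
\sum_{l=1}^m\|u_\theta\|_{B_l}^2\le C\tau_n^2n\rho^p .
\]
At least half of them therefore satisfy $\|u_\theta\|_{B_l}^2\le C\tau_n^2N(B_l)$. On $B_l$, the function $u_\theta$ is within $C\rho_n^\beta=C\tau_n$ of its Taylor polynomial of degree $\beta-1$ at $z_l$. For these indices, Lemma~\ref{lem:poly} gives $|\partial^au_\theta(z_l)|\le C\rho_n^{\beta-|a|}$ for $|a|<\beta$. That is,
\begin{equation}\label{eq:flat}
\Delta_\beta(\theta,z_l)\le C\rho_n\quad\text{for at least $m/2$ indices }l.
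\end{equation}

\emph{Step 4: isolated contact.} Suppose also that \eqref{eq:isolated} holds. The points in \eqref{eq:flat} then lie in $B(x^*,C\rho_n)$. They are $2c_4\rho_n$-separated, so $m\le C$ and $\rho\le C\rho_n$. Expanding each $\partial^au_\theta$ from one of these points to $x^*$ gives $\Delta_\beta(\theta,x^*)\le C\rho_n$. Hence
\begin{equation}\label{eq:GinC}
\mathcal G\subset\mathcal C(C\rho_n).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:contact}}
\emph{Part I.} The continuous function $\theta\mapsto\min_x\Delta_\beta(\theta,x)$ is bounded away from zero on $\{\dist(\theta,\Theta_\beta)\ge\xi\}$. By \eqref{eq:flat}, no such $\theta$ occurs in $\mathcal G$ when $n$ is large. As $E_n$ is a positive power of $n$, the assertion follows from \eqref{eq:offG}.

\emph{Part II.} We treat the empty region, large balls and small balls in turn.

For $V=\emptyset$ we have $Q-Q_0=u_\theta^\top M_\emptyset u_\theta+2(M_\emptyset u_\theta)^\top\epsilon$. By \eqref{eq:Hnorm}, \eqref{eq:ridge} and \eqref{eq:lip}, the first term is bounded, and the map $(\theta,\eta)\mapsto M_\emptyset u_\theta\in\R^n$ is bounded and Lipschitz with constants free of $n$. A centred Gaussian process on a bounded subset of $\R^{d+2}$ that is bounded and Lipschitz in $L^2$ has expected supremum bounded in terms of these constants, by Dudley's entropy bound \citep[Section~2.3]{GN}. With \eqref{eq:N1}, this gives
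\begin{equation}\label{eq:KOH}
\sup_{\theta,\eta}|\log R(\theta,\emptyset,\eta)|=O_P(1).
\end{equation}

Since $\Theta_{\beta+1}=\emptyset$, compactness gives $\max_{|a|\le\beta}|\partial^au_\theta(x)|\ge c$ on $\Theta\times\X$. On a ball of radius $\rho$, the function $u_\theta$ is within $o(\rho^\beta)$ of its Taylor polynomial of degree $\beta$ at the centre, uniformly as $\rho\to0$. By Lemma~\ref{lem:poly}, there is $\rho_0>0$ such that
\[
\|u_\theta\|_V^2\ge c\,\rho^{2\beta}N(V)
\]
for all balls $V$ of radius $\rho\in[C\rmin,\rho_0]$. The bound extends to $\rho_0<\rho\le\sqrt p$ by passing to a concentric ball of radius $\rho_0$. Recall that $\bar\rho_n=(\log^2n/n)^{1/(2\beta+p)}$. Because $\nu>\beta$, we have $\tau_n^2\le n^{-c}\bar\rho_n^{2\beta}$. For balls of radius $\rho\ge\bar\rho_n$, Theorem~\ref{thm:evidence} thus gives
\[
\log R\le-c\,n\rho^{2\beta+p}+C\log n\le-c\log^2n .
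\]

Balls of radius less than $\bar\rho_n$ have total prior mass at most $C_0\bar\rho_n^p$, and they satisfy $\sigma_V^2\le Cn^{-c}\log^2n$. In \eqref{eq:expansion} we then have $G(V)=o(1)$ and, by \eqref{eq:N3}, $|Z|\le C\sqrt{\log n}$. The term $-\frac{n+d}2\log(1+X/Q_1)$ is nonpositive if $X\ge0$. Otherwise $-C\log n\le X<0$, and it equals $-X/(2\lambda_*^2)+o(1)$. In both cases
\[
R\le e^{C\sqrt{\log n}}\big(1+e^{-X/(2\lambda_*^2)}\big).
\]
The variable $e^{-X/(2\lambda_*^2)}$ has mean one and does not depend on $\eta$. By Fubini's theorem and Markov's inequality, small balls contribute $O_P(e^{C\sqrt{\log n}}\bar\rho_n^p)=o_P(1)$ to $\bar R(\eta)$, uniformly in $\eta$.

All nonempty regions together thus contribute $o_P(1)$ to $\bar R(\eta)$. Both assertions now follow from \eqref{eq:KOH}, since $V=\emptyset$ has prior mass $1/2$.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}
\emph{Part I} follows from \eqref{eq:offG} and \eqref{eq:GinC}, whose constants are uniform over the class.

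\emph{Part II.} Assumption (A3) holds for all $\nu\in[1/2,\beta]$. With probability $1-O(\log n/n)$, the event of Theorem~\ref{thm:evidence} holds for every grid value $\nu_j\le\beta$, and so do the conclusions of Section~\ref{app:local}, with common constants. On $\mathcal G$, \eqref{eq:GinC} gives $N(V)\le Cn\rho_n^p$ and hence $\log R\le CE_n+C\log n$. By \eqref{eq:offG}, the same bound holds outside $\mathcal G$. Moreover $|\log R(\theta,\emptyset,\eta)|\le C\log n$ by \eqref{eq:evidence}. Together with \eqref{eq:den3}, these bounds give
\begin{equation}\label{eq:BF}
cE_n(\nu_j)-C\log n\le-\log\Pi_{\nu_j}(V=\emptyset\mid Y)\le CE_n(\nu_j)+C\log n .
\end{equation}
By \eqref{eq:En}, $E_n(\nu_0)$ is a positive power of $n$, consecutive values $E_n(\nu_j)$ have bounded ratios, and $E_n\le C$ at the last grid point not exceeding $\beta$. So \eqref{eq:BF} implies $\nu_0<\hat\nu\le\beta$. Applying \eqref{eq:BF} at $\hat\nu$ and at the preceding grid point gives $E_n(\hat\nu)\asymp\log^2n$. By \eqref{eq:En} again, $\beta-\hat\nu=O(\log\log n/\log n)$ and $\rho_n(\hat\nu)\asymp\bar\rho_n$. The assertion follows from \eqref{eq:offG} and \eqref{eq:GinC} at $\nu=\hat\nu$.

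\emph{Part III.} We use Le Cam's two-point method. Let $\rho=n^{-1/(2\beta+p)}$ and, for a small $c_0>0$, put
\[
\theta'=\theta^*+c_0\rho^{\beta-q}v,\qquad\varphi=f_{\theta'}-f_{\theta^*},\qquad\chi_\rho=\chi\big((\cdot-x^*)/\rho\big),\qquad r_n=r+\chi_\rho\varphi .
\]
For large $n$, $\theta'\in\Theta$. By the choice of $v$,
\begin{equation}\label{eq:phi}
|\partial^a\varphi(x)|\le C_ac_0\,\rho^{\beta-q}|x-x^*|^{(q-|a|)_+}.
\end{equation}
Hence $|\partial^a(\chi_\rho\varphi)|\le C_ac_0\rho^{\beta-|a|}$ for every $a$. As $\chi_\rho\varphi$ is supported in a ball of radius $\rho$, we get $\|\chi_\rho\varphi\|_{H^l}\le C_lc_0\rho^{\beta+p/2-l}$ for integers $l\ge0$, and then for real $l\ge0$ by interpolation. Its norms in $C^\beta$ and $H^{\beta+p/2}$ are thus at most $Cc_0$.

By linearity, $r_n-f_\theta=u_{\theta-\theta'+\theta^*}-(1-\chi_\rho)\varphi$. The last term vanishes for $|x-x^*|\le\rho/2$, so $r_n$ has a contact of order $\beta$ at $(\theta',x^*)$. By \eqref{eq:phi}, for $x\in\X$ and $|a|<\beta$,
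\[
\big|\partial^a\{(1-\chi_\rho)\varphi\}(x)\big|\le Cc_0|x-x^*|^{\beta-|a|}.
\]
By \eqref{eq:isolated}, for each $(\theta,x)$ some $a$ with $|a|<\beta$ has $|\partial^au_{\theta-\theta'+\theta^*}(x)|\ge(|x-x^*|/L)^{\beta-|a|}$. For small $c_0$, the same derivative of $r_n-f_\theta$ is at least half of this bound in absolute value. So $r_n$ satisfies \eqref{eq:isolated} with constant $2L$. Condition \eqref{eq:ident} carries over to $\theta'$ by linearity, because $\theta^*$ is interior. Thus $r_n\in\mathcal R(\beta,q,2L)$, with contact parameter $\theta'$.

The Kullback--Leibler divergence between the laws of $Y$ under $r$ and $r_n$ is
\[
\|\chi_\rho\varphi\|_\X^2/(2\lambda_*^2)\le Cc_0^2\,n\rho^{2\beta+p}=Cc_0^2 .
\]
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/3$. The two error probabilities of any test then sum to at least $2/3$. So any estimator has error at least $|\theta'-\theta^*|/2=c_0\rho^{\beta-q}/2$ with probability at least $1/3$ under one of the two laws.\qed

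\subsection{Proof of Proposition~\ref{prop:generic}}
Adding $P\in\mathcal P$ to $r$ does not change the derivatives of order less than $\beta$ at $x^*$. By injectivity, $\theta^*$ is the only parameter with a contact of order $\beta$ at $x^*$. Let $l=\binom{p+\beta-1}{p}$, and consider the $C^1$ map
\[
(P,\theta,x)\longmapsto\big(\partial^a(r+P-f_\theta)(x)\big)_{|a|<\beta}\in\R^l,
\]
for $(\theta,x)$ in an open neighbourhood of $\Theta\times\X$ with $x\ne x^*$. Given $x$, choose an affine function $e$ with $e(x^*)=0$ and $e(x)\neq0$. The polynomials $e^\beta P_1$ with $\deg P_1<\beta$ belong to $\mathcal P$, and their derivatives of order less than $\beta$ at $x$ take arbitrary values. The map is therefore a submersion. Its zero set is a $C^1$ manifold of dimension $\dim\mathcal P+d+p-l<\dim\mathcal P$, whose projection on $\mathcal P$ has measure zero.\qed

\section{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}
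We follow the testing argument of \citet{Schwartz}. Let $p_*(Y)$ be the true density of the data, and let $\theta_0\in F$. Since $\X$ is connected and $u_{\theta_0}\not\equiv0$, we have $0<|u_{\theta_0}(x)|<s$ at some $x$. So there are $t>0$, a ball $B$ and a neighbourhood $U$ of $\theta_0$ such that $t\le|u_\theta|\le s-t$ on $B$ for all $\theta\in U$. By compactness of $F$, it suffices to bound the posterior mass of $U$.

\emph{A test.} Under the fitted model with $\theta\in U$, and given $(\lambda,\delta,\zeta)$, the variables $y_i-r(x_i)$ with $x_i\in B$ are independent and normal with variance $\lambda^2$. Their means $\zeta_i\delta(x_i)-u_\theta(x_i)$ are at least $t$ in absolute value, because $\zeta_i=1$ forces $|\delta(x_i)|>s$. Their average law thus lies in
\[
\mathcal F=\big\{\mu*\mathcal N(0,\lambda^2):\ \mu\text{ a probability measure with }\mu((-t,t))=0,\ \lambda>0\big\}.
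\]
The law $\mathcal N(0,\lambda_*^2)$ is not in the weak closure of $\mathcal F$. Indeed, along a sequence converging to it, $\lambda$ would be bounded and $\mu$ tight. A limit point would satisfy $\mu*\mathcal N(0,\lambda^2)=\mathcal N(0,\lambda_*^2)$ with $\lambda\ge0$ and $\mu((-t,t))=0$. Characteristic functions show that $\mu$ is then a centred, possibly degenerate, normal law, which is a contradiction.

Consequently there are $\xi_0>0$ and finitely many bounded continuous functions such that each member of $\mathcal F$ differs from $\mathcal N(0,\lambda_*^2)$ by at least $2\xi_0$ in the integral of one of them. Let $\mathcal A$ be the event that their empirical means over $\{y_i-r(x_i):x_i\in B\}$ are all within $\xi_0$ of their integrals under $\mathcal N(0,\lambda_*^2)$. By Hoeffding's inequality and (A1), $\mathcal A$ has true probability tending to one. Under the fitted model it has probability at most $2e^{-cn}$, for all parameter values with $\theta\in U$.

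\emph{The numerator.} The set $\{\lambda^2\ge n^{-3}\}$ has prior mass $O(n^{3d/2})$. By Fubini's theorem and Markov's inequality applied on $\mathcal A$, the likelihood integrated over $\{\theta\in U,\lambda^2\ge n^{-3}\}$ is at most $e^{-c_1n}p_*(Y)$ with probability tending to one, for some $c_1>0$. For $\lambda^2<n^{-3}$, bound the conditional probability of each allocation by one and integrate out $\delta$. This bounds the likelihood by
\[
2^n(2\pi\lambda^2)^{-n/2}\exp\Big\{-\frac{|Y-f_\theta|^2}{2\lambda^2(1+Cn)}\Big\}.
\]
By \eqref{eq:N2} with $V=\X$, we have $\inf_\theta|Y-f_\theta|^2\ge|\epsilon|^2-C\log n\ge cn$ with probability tending to one. The integral over $\lambda^2<n^{-3}$ is then at most $e^{-cn^3}$. This is negligible, since $p_*(Y)\ge e^{-Cn}$ when $|\epsilon|^2\le2n\lambda_*^2$.

\emph{The denominator.} For $\xi>0$, consider the set on which $|\theta-\theta_1|$, $|\lambda-\lambda_*|$, $\alpha$ and $\sup_\X|\delta-u_{\theta_1}|$ are all at most $\xi$. Its prior mass does not depend on $n$. It is positive, because every element of $\HH$ lies in the support of the Gaussian process in $C(\X)$ \citep[Section~2.6]{GN}. For small $\xi$, $|\delta|>s$ throughout $\X$ on this set. Keeping only the allocation $\zeta\equiv1$ bounds the likelihood below by $e^{-C\xi n}p_*(Y)$ when $|\epsilon|^2\le2n\lambda_*^2$. Choosing $C\xi<c_1/2$ completes the proof.\qed

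\end{document}
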